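# Norm-maximization over parallelotopes: NP-completeness in one step

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Bodlaender, Gritzmann, Klee and van Leeuwen that, for each fixed positive integer $p$, it is **NP**-complete to decide whether $\|\cdot\|_p^p$ reaches a given value on an $n$-parallelotope in $\mathbb R^n$ (with $n$ variable) that is centered at the origin or has a vertex there. A single triangular matrix with entries $-1,0,1$ serves for every $p$ and for both positions of the parallelotope. The proof also shows that both problems are **NP**-complete in the strong sense, which for a vertex at the origin was posed as a problem by those authors.

*AMS subject classification:* 68Q17, 90C26, 52B55, 90C20.

## Introduction

For each positive integer $p$, maximizing $\|x\|_p^p=\sum_i|\xi_i|^p$ over a polytope given by linear inequalities is **NP**-hard when the dimension is part of the input [6]. The main theorem of Bodlaender, Gritzmann, Klee and van Leeuwen [1, Theorem 15] says that the hardness is already present for the images of the cubes $[-1,1]^n$ and $[0,1]^n$ under nonsingular integer matrices.

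Their proof is a chain of four transformations. Set splitting is first encoded by a parallelotope of less than full dimension. This is thickened to a zonotope, and the zonotope is perturbed into a full-dimensional parallelotope, with a lemma to bound the resulting error. Finally, an exponentially long generator is added to bring a vertex to the origin. For $p=2$ they describe a second route, by way of the width of simplices and a rounded matrix factorization.

Short arguments are known for parts and relatives of the theorem. Rohn [7] derives the centered case with $p=1$ from the maximum cut problem, using diagonally dominant matrices. Closest to the present proof is the observation of Hendrickx and Olshevsky [5, Proposition 2.1] that, for every $p\ge1$, the maximum of $\|Bx\|_p^p$ on $[-1,1]^m$ is $2^p$ times the size of a largest cut when $B$ is the oriented edge-vertex incidence matrix of a graph on $m$ vertices. The columns of $B$ are dependent, however, so this is a statement about zonotopes. For inapproximability and parameterized hardness, which are not treated here, see [2] and [3] respectively.

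We replace $B$ by the square matrix
$$A=\begin{pmatrix}I&0\\ B&I\end{pmatrix}.$$
Its nonsingularity is evident. Each added generator moves just one coordinate, so its effect on the maximum can be computed exactly and no perturbation is needed. If the arcs of the graph are arranged in short directed cycles, the computation works for $[0,1]^n$ as well as for $[-1,1]^n$. After the definitions in Section 1, we obtain the following.

(Section 2) For each fixed positive integer $p$, both parallelotope problems are **NP**-complete, by one direct transformation from the splitting problem used in [1]. They are **NP**-complete in the strong sense, as asked in [1, Problem 16], and they remain hard for totally unimodular matrices.

(Section 3) Maximizing a positive definite integral quadratic form over $\{-1,1\}^n$ or $\{0,1\}^n$ is **NP**-complete in the strong sense, even for forms of determinant 1.

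Several ingredients are borrowed. Encoding a pair by a difference of coordinates, and securing independence by an identity block, both occur in [1, Theorem 12]. Unit vectors are adjoined as generators in [1, Theorem 13], where their effect is estimated. Repeating rows to give them weight is a standard device, used for example in [5, Theorem 4.5]. Our contribution is the exact evaluation (2) below, which makes the intermediate problems unnecessary. We have not been able to consult the text of [2], and claim no priority for the bare statement of strong **NP**-completeness.

## 1. Parallelotopes and set splitting

Let $\alpha\in\{-1,0\}$, and let $A$ be a nonsingular $n\times n$ matrix with columns $a_1,\dots,a_n$. The set
$$A[\alpha,1]^n=\sum_{i=1}^n[\alpha a_i,a_i]$$
is an *$n$-parallelotope*. The origin is its center if $\alpha=-1$ and one of its vertices if $\alpha=0$. For a fixed positive integer $p$, the two problems $[\alpha,1]\mathrm{PARMAX}_p$ of [1] can therefore be stated together.

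*Instance:* Positive integers $n$ and $\gamma$; a nonsingular $n\times n$ integer matrix $A$.

*Question:* Is $\|Az\|_p^p\ge\gamma$ for some $z\in[\alpha,1]^n$?

Since $z\mapsto\|Az\|_p^p$ is convex, the answer is unchanged if $z$ is confined to the vertex-set $\{\alpha,1\}^n$ of the cube.

A problem is **NP**-complete *in the strong sense* if it stays **NP**-complete when all numbers in an instance are bounded by some polynomial in the length of the instance [4]. The only hardness result we use is the **NP**-completeness of the following problem, due to Schaefer [8] (see also [4, problem SP4]). As in [1], it is called 3SPLIT.

*Instance:* A set $M=\{1,\dots,m\}$; a nonempty family $\mathscr C$ of two-element and three-element subsets of $M$.

*Question:* Can $M$ be colored with two colors so that both colors occur in every member of $\mathscr C$?

We take the colors to be $\alpha$ and $1$, so that a coloring is a vector $x=(\xi_1,\dots,\xi_m)\in\{\alpha,1\}^m$. It *splits* a set on which it is not constant.

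## 2. $p$-Norms

**Theorem 1.** *For each positive integer $p$, the problems $[-1,1]\mathrm{PARMAX}_p$ and $[0,1]\mathrm{PARMAX}_p$ are* **NP**-*complete. They remain so when $A$ is triangular with unit diagonal, all its entries are $-1$, $0$ or $1$, and $\gamma\le3^pn$. In particular, both are* **NP**-*complete in the strong sense.*

**Proof.** Membership in **NP** is clear, since a point $z\in\{\alpha,1\}^n$ serves as a certificate.

Given an instance $(M,\mathscr C)$ of 3SPLIT, form a list $C_1,\dots,C_r$ in which each member of $\mathscr C$ appears $m+1$ times. Make each $C_k$ into a directed cycle: a pair $\{u,v\}$ gives the arcs $(u,v),(v,u)$, and a triple $\{u,v,w\}$ gives the arcs $(u,v),(v,w),(w,u)$. Keeping repetitions, we obtain $d=\sum_k|C_k|$ arcs. Let $n=m+d$. For $x=(\xi_v)\in\mathbb R^m$ and $y=(\eta_e)\in\mathbb R^d$, the latter indexed by the arcs, define
$$A(x,y)=\Bigl(x,\ (\eta_e+\xi_u-\xi_v)_{e=(u,v)}\Bigr).\tag{1}$$
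The matrix $A$ is $n\times n$ and lower triangular, with unit diagonal and entries in $\{-1,0,1\}$. In particular it is nonsingular.

Fix a coloring $x\in\{\alpha,1\}^m$. Each $\eta_e$ occurs in only one coordinate of (1), so the $\eta_e$ can be optimized separately. For $e=(u,v)$, the larger of the two values of $|\eta_e+\xi_u-\xi_v|^p$ with $\eta_e\in\{\alpha,1\}$ is as follows.
$$
\begin{array}{c|ccc}
 & \xi_u=\xi_v & \xi_u>\xi_v & \xi_u<\xi_v\\ \hline
\alpha=0 & 1 & 2^p & 1\\
\alpha=-1 & 1 & 3^p & 3^p
\end{array}
$$
If $x$ does not split $C_k$, all arcs of its cycle are of the first kind, and together they contribute $|C_k|$. If $x$ splits $C_k$, then the cycle, having length at most 3, has exactly one arc of the second kind and exactly one of the third. Its contribution is then $|C_k|+g$, where
$$g=2^p-1\quad\text{if }\alpha=0,\qquad g=2(3^p-1)\quad\text{if }\alpha=-1.$$
Hence, with $s(x)$ denoting the number of indices $k$ such that $x$ splits $C_k$,
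$$\max_{y\in\{\alpha,1\}^d}\|A(x,y)\|_p^p=\|x\|_p^p+d+g\,s(x).\tag{2}$$

Put $\gamma=d+gr$, and note that $g\ge1$ and $0\le\|x\|_p^p\le m$. If $x$ splits every member of $\mathscr C$, then $s(x)=r$ and (2) is at least $\gamma$. If $x$ fails to split some member, then $s(x)\le r-(m+1)$ and (2) is at most
$$m+\gamma-g(m+1)<\gamma.$$
Thus $(n,\gamma;A)$ is a "yes" instance exactly when $(M,\mathscr C)$ is. The construction takes polynomial time, and $\gamma\le3^pd\le3^pn$ because $2r\le d$ and $g\le2(3^p-1)$. ∎

Only the threshold $\gamma$ depends on $p$ and $\alpha$. The repetition of the sets is needed only for $\alpha=0$, since for $\alpha=-1$ the term $\|x\|_p^p$ in (2) is the constant $m$ and could be added to the threshold. The case $\alpha=-1$ of Theorem 1 also contains [1, Theorem 12], which concerns at most $n$ independent generators in $\{-1,0,1\}^n$.

A matrix is *totally unimodular* if each of its square submatrices has determinant $-1$, $0$ or $1$.

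**Corollary 2.** *For each positive integer $p$ and each $\alpha\in\{-1,0\}$, the problem $[\alpha,1]\mathrm{PARMAX}_p$ remains* **NP**-*hard when $A$ and $A^{-1}$ are totally unimodular. This is so whether the parallelotope is given by its generators or by its $2n$ facet inequalities.*

**Proof.** The matrix in (1) and its inverse are
$$A=\begin{pmatrix}I&0\\ B&I\end{pmatrix},\qquad A^{-1}=\begin{pmatrix}I&0\\ -B&I\end{pmatrix},$$
where each row of $B$ consists of one $1$, one $-1$, and zeros. The facet inequalities $\alpha\le(A^{-1}w)_i\le1$ can therefore be written down at once.

Total unimodularity follows by the usual induction for incidence matrices. Consider a square submatrix of either matrix. If it has a row or column with at most one nonzero entry, expand the determinant along that line. Otherwise it uses none of the first $m$ rows and none of the last $d$ columns, and each of its rows contains both a $1$ and a $-1$. Its columns then sum to zero, so its determinant vanishes. ∎

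## 3. Euclidean norms

The passage to a Gram matrix, as in [1, Theorem 18], carries the bounds of Theorem 1 over to quadratic forms.

**Corollary 3.** *For each $\alpha\in\{-1,0\}$, the following problem is* **NP**-*complete in the strong sense.*

*Instance: Positive integers $n$ and $\gamma$; a symmetric positive definite $n\times n$ integer matrix $Q$ of determinant $1$.*

*Question: Is $z^TQz\ge\gamma$ for some $z\in\{\alpha,1\}^n$?*

**Proof.** The vector $z$ is a certificate. For hardness, take the instance $(n,\gamma;A)$ constructed in Theorem 1 with $p=2$, and let $Q=A^TA$. Then $Q$ is symmetric, integral and positive definite, $\det Q=1$, and $z^TQz=\|Az\|_2^2$. The entries of $Q$ are at most $n$ in absolute value, and $\gamma\le9n$. ∎

## References

[1] H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen: Computational complexity of norm-maximization, *Combinatorica*, **10** (1990) 203–225.

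[2] A. Brieden, P. Gritzmann, and V. Klee: Inapproximability of some geometric and quadratic optimization problems, in *Approximation and Complexity in Numerical Optimization: Continuous and Discrete Problems* (P. M. Pardalos, ed.), Kluwer, **2000**, 96–115.

[3] A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More, and M. Stargalla: Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes, arXiv:2608.24865, **2026**.

[4] M. R. Garey and D. S. Johnson: *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, San Francisco, **1979**.

[5] J. M. Hendrickx and A. Olshevsky: Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$, *SIAM J. Matrix Anal. Appl.*, **31** (2010) 2802–2812. (Numbering as in arXiv:0908.1397.)

[6] O. L. Mangasarian and T.-H. Shiau: A variable-complexity norm maximization problem, *SIAM J. Algebraic and Discrete Methods*, **7** (1986) 455–461.

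[7] J. Rohn: Computing the norm $\|A\|_{\infty,1}$ is NP-hard, *Linear and Multilinear Algebra*, **47** (2000) 195–204.

[8] T. J. Schaefer: The complexity of satisfiability problems, *Proc. Tenth Ann. ACM Symp. on Theory of Computing*, **1978**, 216–226.
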